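\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{Multi-Winner Elections: Justified Representation and Truthfulness under Vanishing Loss Aversion}
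\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ai and Tao showed that \emph{Justified Representation} (JR) is incompatible with strategyproofness in expectation, but compatible with truthfulness for a voter who is uncertain about a few ballots and rejects every lie that might backfire.
We ask how much caution is needed.
A voter with loss aversion $\lambda\ge1$ lies only if her expected gain exceeds $\lambda$ times her expected loss.
The expectations are over the hidden seed of the mechanism and the ballots she does not know, which are uniformly random.
The \emph{$\lambda$-RAT-Degree} is the number of other ballots she must know before such a lie exists.

Fix the number $k$ of seats and the number $m>k$ of candidates.
For every sufficiently large number $n$ of voters, we construct a randomized mechanism that always selects a JR committee of at most $k$ candidates and has $\lambda$-RAT-Degree at least $n-1$ for $\lambda=1+O(n^{-1/2})$.
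If $k$ does not divide $n$, no such lie exists even when all ballots are known.
Whether or not $k$ divides $n$, a fully informed voter can reduce her expected number of unelected approved candidates by at most the factor $\lambda$.
The hidden constant is $2^{O(m^k)}$.

Some loss aversion is necessary.
For $k\ge16$, $m\ge k+4$, $n\ge(k-1)^2$, and $\lambda<1+1/(90\lceil n/k\rceil)$, every JR mechanism has $\lambda$-RAT-Degree less than $(k-1)\lceil n/k\rceil$.
\end{abstract}

\section{Introduction}

In an approval-based multiwinner election, each of $n$ voters names the candidates she approves, and a committee with $k$ seats is chosen from $m$ candidates~\cite{lackner2023}.
The most basic proportionality requirement in this model is \emph{Justified Representation} (JR), due to Aziz et al.~\cite{aziz2017}.
It says that no $n/k$ voters who approve a common candidate may all be left without an approved committee member.

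JR invites free riding: by hiding her approval of a sure winner, a voter can appear unrepresented and claim another seat.
Peters~\cite{peters2018} proved that deterministic, weakly efficient rules cannot avoid this.
Ai and Tao~\cite{ai2026} extended the impossibility to randomized rules that may leave seats vacant, whenever $3\le k<m$ and $k$ divides $n$.

Ai and Tao also proved positive results under \emph{Risk-Avoiding Truthfulness} (RAT), where a voter lies only if the lie can help her and can never hurt her.
The \emph{RAT-Degree} of Hartman, Segal-Halevi, and Tao~\cite{hartman2025} counts the other ballots that she must know before such a lie exists.
There are JR rules with RAT-Degree at least $n-5$, and at least $n-1$ if voters carry hidden identifiers~\cite{ai2026}.

These results concern two very different voters.
The voter in the impossibility theorem weighs gains and losses equally.
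The voter in the positive results gives losses infinite weight: one bad completion of the unknown ballots deters her, even if the lie pays off in all the others.
Indeed, the proofs proceed by exhibiting one bad completion for each lie.
They say nothing about a voter who dislikes a loss twice as much as she likes an equal gain.
This leads to our question: \emph{how heavily must voters weigh losses against gains before JR can be achieved truthfully?}

\subsection{Our Results}

Let $\Delta$ be the change in a voter's utility caused by a lie.
It is random, because she knows neither the seed of the mechanism nor, in general, all other ballots.
We take the unknown ballots to be uniformly random, and we call the lie a \emph{$\lambda$-Manipulation} if $\E[\Delta^+]>\lambda\E[\Delta^-]$.
The \emph{$\lambda$-RAT-Degree} is the least number of known ballots at which such a lie exists, or $n$ if there is none.
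At $\lambda=1$, degree $n$ is Ex-Ante Strategyproofness.
As $\lambda\to\infty$, we recover the RAT-Degree.

We first show that hiding a few ballots does not help against a risk-neutral voter.
Let $k\ge16$, $m\ge k+4$, and $n\ge(k-1)^2$.
Then every JR mechanism has $\lambda$-RAT-Degree less than $(k-1)\lceil n/k\rceil$ for all $\lambda<1+1/(90\lceil n/k\rceil)$ (Theorem~\ref{thm:negative}).
Thus, manipulation remains possible with about $n/k$ ballots unknown.

Our main result is that, in a large election, any fixed amount of loss aversion is enough (Theorem~\ref{thm:main}).
For fixed $k<m$ and sufficiently large $n$, we construct an anonymous randomized mechanism that satisfies Ex-Post JR and has $\lambda$-RAT-Degree at least $n-1$ for
\[
 \lambda=1+O(n^{-1/2}).
\]
If $k$ does not divide $n$, its degree is $n$, so even a fully informed voter has no $\lambda$-manipulation.
For fixed $k\ge16$ and $m\ge k+4$, the loss aversion needed for degree $n-1$ therefore lies between $1+\Omega(n^{-1})$ and $1+O(n^{-1/2})$.

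The mechanism also has a guarantee that involves no beliefs and no loss aversion.
At every profile, whether or not $k$ divides $n$, a lie reduces the expected number of unelected approved candidates by at most the same factor $\lambda$.

The mechanism may leave seats vacant, as the impossibility theorem of~\cite{ai2026} permits, and the constant in our bound is $2^{O(m^k)}$.
The constructions in~\cite{ai2026} are deterministic, fill all seats, and work for every $n$.
Our improvement is in the incentive guarantee, from unbounded loss aversion to loss aversion tending to one.

\subsection{Related Work}

Kehne, Schmidt-Kraepelin, and Sornat~\cite{kehne2025} give randomized proportional rules whose output distribution moves by only $\widetilde O(k^3/n)$ when one ballot changes.
They exploit the gap between the quotas $n/(k+1)$ and $n/k$, as our random thresholds do.
Such stability makes gains small, but it does not bound their ratio to losses.
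For example, suppose that $\lceil n/k\rceil$ voters report $\{a\}$ and $\lceil n/k\rceil-1$ report $\{b\}$.
A voter who approves $\{a,b\}$ secures both by reporting $\{b\}$.
If truth misses $b$ with any positive probability, this lie is a $\lambda$-manipulation for every $\lambda$.
Most of our work concerns situations like this one, where a voter's utility is certain or nearly so.

Sinay and Gonen~\cite{sinay2026} obtain robustness to manipulation by relaxing proportionality; we keep JR exact.
Aziz, Lederer, and Vollen~\cite{aziz2026} study multiplicative incentive guarantees in approval-based budget division.
Truthfulness for risk-averse agents was studied in cake cutting by Bu, Song, and Tao~\cite{bu2021}.
The idea of mixing an insensitive mechanism with a rarely used component that deters lies appears in the work of Nissim, Smorodinsky, and Tennenholtz~\cite{nissim2012}.

Loss aversion goes back to Kahneman and Tversky~\cite{kahneman1979}.
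We compare a lie with the truth state by state, as in Sugden's model~\cite{sugden2003}, and $\E[\Delta^+]/\E[\Delta^-]$ is the gain--loss ratio of Bernardo and Ledoit~\cite{bernardo2000}.
We make no claim about the different, expectation-based model of K\H{o}szegi and Rabin~\cite{koszegi2006}.

\section{Preliminaries}

Let $N=\{1,\ldots,n\}$ be the voters, let $C$ be the $m$ candidates, and let $1\le k<m$.
Put $q=\lceil n/k\rceil$.
Then $n\le kq$, with equality exactly when $k$ divides $n$.
A profile $\calA=(A_1,\ldots,A_n)$ consists of arbitrary, possibly empty, subsets of $C$, and $\calA[i\leftarrow R]$ is obtained by replacing $A_i$ with $R$.
A committee is a set $W\subseteq C$ with $|W|\le k$.
A voter with true ballot $T$ has utility $u_T(W)=|W\cap T|$.
We abbreviate $B\cup\{z\}$ and $B\setminus\{z\}$ to $B+z$ and $B-z$.

For $B\subseteq C$ and $z\in C$, define
\[
 d_{\calA}(B)=q|B|-|\{i:A_i\cap B\ne\varnothing\}|,\qquad
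 g_{\calA}(z\mid B)=|\{i:z\in A_i,\ A_i\cap B=\varnothing\}|.
\]
The \emph{Deficit} $d_{\calA}(B)$ is the number of supporters that $B$ lacks for $|B|$ quotas.
The quantity $g_{\calA}(z\mid B)$ is nonincreasing in $B$ and vanishes for $z\in B$.
For $z\notin B$,
\begin{equation}\label{eq:marginal}
 d_{\calA}(B+z)=d_{\calA}(B)+q-g_{\calA}(z\mid B).
\end{equation}
If $A_i=T$ and $\calA'=\calA[i\leftarrow R]$, then
\begin{equation}\label{eq:lie}
 d_{\calA'}(B)-d_{\calA}(B)\in
 \begin{cases}
 \{0,1\},&B\cap T\ne\varnothing,\\
 \{-1,0\},&B\cap T=\varnothing.
 \end{cases}
\end{equation}

\begin{definition}
A committee $W$ satisfies \emph{Justified Representation} at $\calA$ if $g_{\calA}(z\mid W)<q$ for every $z\in C$.
A \emph{Mechanism} $\calM$ is a probability distribution over rules $\mu$ that map profiles to committees.
It satisfies \emph{Ex-Post JR} if every rule in its support selects a JR committee at every profile.
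It is \emph{Anonymous} if these rules depend only on the multiset of ballots.
\end{definition}

Voters know $\calM$, but they do not know the seed, that is, the rule $\mu$ drawn from $\calM$.

\begin{definition}\label{def:degree}
Fix a voter $i$ with true ballot $A_i=T$, a report $R$, and the ballots of a set $K\subseteq N\setminus\{i\}$.
Draw $\mu\sim\calM$, draw each remaining ballot uniformly from $2^C$, all independently, and put
\[
 \Delta=u_T\bigl(\mu(\calA[i\leftarrow R])\bigr)-u_T\bigl(\mu(\calA)\bigr),
 \qquad \Delta^{\pm}=\max\{\pm\Delta,0\}.
\]
For $\lambda\ge1$, the report is a \emph{$\lambda$-Manipulation} if $\E[\Delta^+]>\lambda\E[\Delta^-]$.
The \emph{$\lambda$-RAT-Degree} $\rd_\lambda(\calM)$ is the least $|K|$ for which a $\lambda$-manipulation exists, or $n$ if none exists.
\end{definition}

By averaging, a $\lambda$-manipulation remains one after a suitable ballot is revealed for one more voter.
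To prove $\rd_\lambda(\calM)\ge n-1$, it therefore suffices to consider $|K|=n-2$.
For a fixed deterministic rule and all sufficiently large $\lambda$, the $\lambda$-manipulations are exactly the reports that sometimes gain and never lose, so $\rd_\lambda$ is the RAT-Degree.

\section{JR and Truthfulness for Risk-Neutral Voters}

The three-voter instance of Ai and Tao~\cite[Theorem~3.2]{ai2026} uses up every quota, which leaves no room for unknown voters.
We make their argument quantitative: truthfulness forces three groups to take $13/4$ seats on average.
Five copies of the instance then take more than one extra seat.
As in Peters' reduction~\cite{peters2018}, a group changes its report one voter at a time.

\begin{theorem}\label{thm:negative}
Let $k\ge16$, $m\ge k+4$, $n\ge(k-1)^2$, and $1\le\lambda<1+1/(90q)$.
Every mechanism $\calM$ satisfying Ex-Post JR has $\rd_\lambda(\calM)\le(k-1)q-1$.
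\end{theorem}
\begin{proof}
Since $q\le(n+k-1)/k$ and $n\ge(k-1)^2$, we have $(k-1)q\le n$.
Choose $k-1$ disjoint groups of $q$ voters, and let $N_0$ be their union.
The ballots outside $N_0$ are uniformly random throughout.
Let $\gamma\ge0$ be the largest value of $\E[\Delta]$ over all choices in Definition~\ref{def:degree} with $i\in N_0$, $K=N_0\setminus\{i\}$, and $|T|=2$.
If a group with a common ballot $T$ of size two switches to another common report, the expected value of $u_T$ rises by at most $q\gamma$.

Give $k-16$ of the groups distinct singleton ballots.
JR forces these $k-16$ candidates into every committee.
Divide the other $15$ groups into five triples, and reserve four further candidates for each triple.
For each triple independently, order its groups uniformly at random and name its candidates $a,b,c,d$ by a uniformly random bijection.
Consider three ways of assigning ballots to its groups:
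\[
 P_0=(\{b\},\{c\},\{a,d\}),\qquad
 P_1=(\{b\},\{a,c\},\{a,d\}),\qquad
 P_2=(\{a,b\},\{a,c\},\{a,d\}).
\]
Each triple independently uses $P_1$ with probability $3/4$ and $P_2$ with probability $1/4$.

Fix one triple.
Let $x^j_z$ be the probability that its candidate named $z$ is selected when it uses $P_j$, with everything else random as above.
The random names and order give
\[
 x^0_a=x^0_d,\qquad x^1_c=x^1_d,\qquad x^2_b=x^2_c=x^2_d.
\]
JR gives $x^0_c=x^1_b=1$ and $x^0_a+x^0_d\ge1$, so $x^0_a\ge1/2$.
Write $\alpha=x^1_a$.
The second group can move from $P_1$ to $P_0$, and the first group can move from $P_2$ to $P_1$.
Hence,
\[
 \alpha+x^1_c\ge\tfrac32-q\gamma,\qquad x^2_a+x^2_b\ge1+\alpha-q\gamma.
\]
The expected numbers of selected candidates of this triple under $P_1$ and $P_2$ are therefore
\[
 1+\alpha+2x^1_c\ge4-\alpha-2q\gamma,\qquad
 3(x^2_a+x^2_b)-2x^2_a\ge1+3\alpha-3q\gamma.
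\]
With weights $3/4$ and $1/4$, their average is at least $(13-9q\gamma)/4$.
The five triples share at most $16$ seats, so $65-45q\gamma\le64$ and $\gamma\ge1/(45q)$.

For a report attaining $\gamma$, we have $\Delta^-\le|T|=2$.
Thus, $\E[\Delta^+]-\lambda\E[\Delta^-]\ge\gamma-2(\lambda-1)>0$, and the report is a $\lambda$-manipulation with $(k-1)q-1$ known ballots.
\end{proof}

\section{A JR Mechanism with High \texorpdfstring{$\lambda$}{lambda}-RAT-Degree}

We construct a lottery for which the expected gain from a lie is small compared with the uncertainty in the voter's own utility.
Independent draws at different profiles then turn this uncertainty into a risk of loss.

Section~\ref{sec:admissible} defines a random family of JR committees that one voter rarely changes.
This is not enough, because a voter may have the same utility from all committees in the family.
We create uncertainty for such a voter by occasionally vacating a seat.
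The seats that can be vacated may depend on a single ballot, so Section~\ref{sec:vacancy} chooses among them in a way that she cannot exploit.
Section~\ref{sec:mechanism} defines the mechanism, and Section~\ref{sec:incentives} analyzes it.

\subsection{Admissible Sets}\label{sec:admissible}

The fundable sets of Ai and Tao~\cite{ai2026} are those with no subset of positive deficit.
We allow each subset a small random deficit.
We also fill in empty ballots, as their reachable profiles do; this is needed only when $k$ divides $n$.
Put $w=q/(k+1)$.

\begin{definition}
Given $\calA$, make the following independent random choices.
Replace each empty ballot by a uniformly random subset of $C$, and call the resulting profile $\tA$.
For each $B\subseteq C$ with $1\le|B|\le k$, draw a threshold $\theta_B$ uniformly from $[(|B|-1)w,\,|B|w]$.

A set $I\subseteq C$ is an \emph{Admissible Set} if $|I|\le k$ and $d_{\tA}(B)\le\theta_B$ for every nonempty $B\subseteq I$.
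The \emph{State} is the family $\calI$ of admissible sets.
Let $\partial\calI$ be the intersection of its inclusion-maximal members, and let $\calK(\calI)$ be the family of committees containing an inclusion-maximal member.
\end{definition}

\begin{lemma}\label{lem:extension}
Let $\calI$ be a state at $\calA$.
If $I\in\calI$ and $g_{\calA}(z\mid I)\ge q$, then $z\notin I$ and $I+z\in\calI$.
In particular, every committee in $\calK(\calI)$ satisfies JR at $\calA$.
\end{lemma}
\begin{proof}
Since $g_{\calA}(z\mid I)>0$, we have $z\notin I$.
Nonempty ballots are unchanged in $\tA$, so $g_{\tA}(z\mid B)\ge q$ for every $B\subseteq I$.
By~\eqref{eq:marginal},
\[
 d_{\tA}(B+z)\le d_{\tA}(B)\le|B|w.
\]
If $|I|=k$, this gives $d_{\tA}(I+z)\le kw<q$, whereas $d_{\tA}(I+z)\ge(k+1)q-n\ge q$.
Hence, $|I|<k$.
Since $|B|w\le\theta_{B+z}$, the set $I+z$ is admissible.
It follows that maximal admissible sets satisfy JR, and so do committees containing them.
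\end{proof}

Suppose that $A_i=T\ne\varnothing$ and $\calA'=\calA[i\leftarrow R]$.
We call states $\calI$ at $\calA$ and $\calI'$ at $\calA'$ \emph{Linked} if they use the same thresholds and the same replacement ballots for the voters other than $i$.
Then $\tA$ and $\tA'$ differ only in ballot $i$, which is $T$ in $\tA$, so~\eqref{eq:lie} applies to them.
The next lemma adapts~\cite[Lemma~5.7]{ai2026}.

\begin{lemma}\label{lem:closure}
If $\calI,\calI'$ are linked and $T\subseteq\partial\calI'$, then $\calI\subseteq\calI'$ and $T\subseteq\partial\calI$.
\end{lemma}
\begin{proof}
Let $I\in\calI$.
By~\eqref{eq:lie}, $I\setminus T\in\calI'$.
A maximal member of $\calI'$ containing $I\setminus T$ also contains $T$, so $I\cup T\in\calI'$.
In particular, $I\in\calI'$.

A subset of $I\cup T$ that misses $T$ is contained in $I$.
A subset $B$ that meets $T$ satisfies $d_{\tA}(B)\le d_{\tA'}(B)\le\theta_B$.
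Thus, $I\cup T\in\calI$, and every maximal member of $\calI$ contains $T$.
\end{proof}

\subsection{Vacating a Seat}\label{sec:vacancy}

A candidate with too few supporters cannot always be removed from a committee, since another candidate may then have a claim to the seat.
We therefore group together candidates that can replace one another.
In this subsection, deficits refer to the actual profile $\calA$.

\begin{definition}
Two sets of size $k$ are adjacent if they have the form $I$ and $I-c+z$, with $c\in I$ and $z\notin I$.
A \emph{Frame} is a nonempty family $\calS$ of size-$k$ sets that is connected under adjacency.
Form a graph on $C$ by joining $c$ and $z$ whenever $\calS$ contains such a pair $I$ and $I-c+z$.
For each connected component $Z$ of this graph, $|I\cap Z|$ is the same for all $I\in\calS$.
The components for which this number is positive are the \emph{Blocks} of $\calS$.

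A set $U$ of blocks, with union $\overline U$, is \emph{Deficient} at $\calA$ if
\[
 d_{\calA}(I\cap\overline U)>0\qquad\text{for every }I\in\calS.
\]
It is \emph{Critical} if it is deficient and no proper subset of it is deficient.
\end{definition}

There are at most $k$ blocks, and the empty set is not deficient.
A \emph{Maximal Frame} of a state $\calI$ is a connected component of its size-$k$ members under adjacency.
If $\calS\subseteq\calI$ is any frame and $x\in\partial\calI$, then every member of $\calS$ contains $x$, so $\{x\}$ is a block.

\begin{lemma}\label{lem:vacancy}
Let $\calI$ be a state at $\calA$, let $\calS\subseteq\calI$ be a frame, and let $Z$ be a block in a set $U$ that is critical at $\calA$.
Suppose that $\calS$ is maximal or that $Z\subseteq\partial\calI$.
Then there exist $I\in\calS$ and $c\in I\cap Z$ such that $I-c$ satisfies JR at $\calA$.
\end{lemma}
\begin{proof}
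Put $Y=\overline U\setminus Z$.
Since $U\setminus\{Z\}$ is not deficient, some $I\in\calS$ has $d_{\calA}(I\cap Y)\le0$.
Among these sets, choose $I$ to minimize $d_{\calA}(I\cap\overline U)$, and write $V=I\cap\overline U$.
We have $d_{\calA}(V)>0$.
When the members of $I\cap Z$ are added to $I\cap Y$ one at a time, some member $c$ must therefore increase the deficit.
By~\eqref{eq:marginal} and the monotonicity of $g_{\calA}$,
\[
 g_{\calA}(c\mid V-c)<q,\qquad\text{and hence}\qquad d_{\calA}(V-c)<d_{\calA}(V).
\]

Suppose that $g_{\calA}(z\mid I-c)\ge q$ for some $z$.
Then $z\ne c$, and Lemma~\ref{lem:extension} shows that $I'=I-c+z$ is an admissible set of size $k$.
As $I'$ is maximal and omits $c$, this is impossible if $Z\subseteq\partial\calI$.
If $\calS$ is maximal, then $I'\in\calS$ and $z\in Z$.
Thus, $I'\cap Y=I\cap Y$, while
\[
 d_{\calA}(I'\cap\overline U)=d_{\calA}(V-c+z)\le d_{\calA}(V-c)<d_{\calA}(V).
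\]
This contradicts the choice of $I$.
\end{proof}

We give much larger weights to smaller critical sets.
Put $\kappa=1/(k2^k)$, and for $X\subseteq C$ define
\[
 y_{\calS}(X;\calA)=\sum_{U\text{ critical at }\calA}\kappa^{|U|}\,\bigl|\{Z\in U:Z\subseteq X\}\bigr|.
\]
This is the sum of $y_{\calS}(Z;\calA)$ over the blocks $Z\subseteq X$.
It is at most $2^kk\kappa=1$, and it is at least $\kappa^k$ whenever it is positive.
It does not depend on a state.
The next lemma says that lying cannot lower the weight placed on a voter's own blocks.

\begin{lemma}\label{lem:weights}
Let $A_i=T$ and $\calA'=\calA[i\leftarrow R]$.
Suppose that each block of a frame $\calS$ is contained in $T$ or disjoint from $T$.
Then:
\begin{enumerate}
\item[(i)] $y_{\calS}(T;\calA')\ge y_{\calS}(T;\calA)$;
\item[(ii)] if $\calS$ has a critical set at $\calA'$ and none at $\calA$, then $y_{\calS}(T;\calA')\ge y_{\calS}(T;\calA)+\kappa^k$.
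\end{enumerate}
\end{lemma}
\begin{proof}
Call a set $U$ of blocks relevant if it has a block contained in $T$.
For relevant $U$, the set $I\cap\overline U$ meets $T$ for every $I\in\calS$; otherwise, it never does.
By~\eqref{eq:lie}, a relevant set that is deficient at $\calA$ is deficient at $\calA'$.
Likewise, a set that is deficient at $\calA'$ but not at $\calA$ must be relevant.
The latter statement proves (ii).

For (i), call a relevant set lost if it is critical at $\calA$ but not at $\calA'$.
If no set is lost, the inequality is immediate.
Otherwise, let $U$ be a lost set of minimum size $j$.
The lost sets contribute at most $2^kk\kappa^j=\kappa^{j-1}$ to $y_{\calS}(T;\calA)$.
Since $U$ is still deficient at $\calA'$, it has a proper subset $U'$ that is critical at $\calA'$.
Because $U$ is critical at $\calA$, the set $U'$ is not deficient at $\calA$.
Hence, $U'$ is relevant, contributes nothing at $\calA$, and contributes at least $\kappa^{j-1}$ at $\calA'$.
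This makes up for all lost sets.
\end{proof}

\subsection{The Mechanism}\label{sec:mechanism}

Assume $n\ge9$ and put $\eta=n^{-1/2}$, so that $\eta+\eta^2\le1/2$.
Fix orders on frames, subsets of $C$, and pairs $(I,c)$.
To \emph{vacate} a block $Z$ of a frame $\calS$ means to output $I-c$ for the first pair with $I\in\calS$ and $c\in I\cap Z$ such that $I-c$ satisfies JR at $\calA$.

For a state $\calI$ at $\calA$, we define a lottery $\calL(\calI,\calA)$.
If $\calI$ has no member of size $k$, the lottery is uniform on $\calK(\calI)$.
Otherwise, let $\calS^*$ be the first maximal frame of $\calI$, and let $F$ be the number of all frames contained in $\calI$.
The lottery has the following mutually exclusive branches.
\begin{enumerate}
\item[(a)] Each block $Z$ of $\calS^*$ is vacated with probability $\eta\,y_{\calS^*}(Z;\calA)$.
Let $Z_0$ be the first block for which this probability is positive, if there is one.
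When $Z_0$ is vacated, then with conditional probability $\kappa^k/(2y_{\calS^*}(Z_0;\calA))\le1/2$, we \emph{refill} $I-c$ by adding a uniformly random member of $C\setminus I$.
\item[(b)] For each frame $\calS\subseteq\calI$ and each $x\in\partial\calI$, the block $\{x\}$ of $\calS$ is vacated with probability $\eta^2y_{\calS}(\{x\};\calA)/F$.
\item[(c)] With the remaining probability, the output is uniform on $\calK(\calI)$.
\end{enumerate}
Branches (a) and (b) have total probabilities at most $\eta$ and $\eta^2$, so branch (c) has probability at least $1/2$.
If $\calS^*$ has a critical set, a refill occurs with probability exactly $\eta\kappa^k/2$.
Branch (b) is included because a lie may change $\calS^*$.
It keeps the liar from escaping all risk in this way.

Let $\calL(\calA)$ be the lottery that draws a state $\calI$ at $\calA$ and then draws from $\calL(\calI,\calA)$.
It depends only on the ballot multiset.
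By Lemmas~\ref{lem:extension} and~\ref{lem:vacancy}, it is well defined and all its outcomes satisfy JR.
The mechanism $\calM^*$ draws $\mu(\calA)$ from $\calL(\calA)$ \emph{independently for each ballot multiset}.
Ai and Tao use independent draws of this kind in a local-lemma argument; here they form the hidden seed.
In an election, only the draw for the reported multiset has to be carried out.

\subsection{Gains and Losses}\label{sec:incentives}

For a bounded random variable $X$ with nonnegative integer values, define its \emph{Spread} by
\[
 \sigma(X)=\sum_{\ell\ge1}\Pr[X\ge\ell]\Pr[X<\ell].
\]
If $X$ takes two distinct values with probabilities at least $p$ and $p'$, then $\sigma(X)\ge pp'$.
If $X\le t$ for an integer $t$, then $\sigma(X)\le t-\E[X]$.
By concavity of $p(1-p)$, the spread of a mixture is at least the average spread of its parts.
Finally, for independent $X,Y$, with $p_\ell=\Pr[X\ge\ell]$ and $p'_\ell=\Pr[Y\ge\ell]$,
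\begin{equation}\label{eq:spread}
 \E|X-Y|=\sum_{\ell\ge1}\bigl(p_\ell+p'_\ell-2p_\ell p'_\ell\bigr)
 =\sigma(X)+\sigma(Y)+\sum_{\ell\ge1}(p_\ell-p'_\ell)^2
 \ge\sigma(X)+\sigma(Y).
\end{equation}

Fix a nonempty true ballot $T$.
We divide the pairs $(\calI,\calA)$ into four classes and give each a \emph{Risk Level} $\psi(\calI,\calA)$.
Here $\calA$ is any profile; it need not contain the ballot $T$.
\[
\begin{array}{l|l|c}
 \text{Class}&\text{Condition}&\psi\\\hline
 \text{Noisy}&u_T\text{ is not constant on }\calK(\calI)&1\\
 \text{Flat}&u_T\text{ is constant on }\calK(\calI),\text{ and }T\not\subseteq\partial\calI&\eta\\
 \text{Exposed}&T\subseteq\partial\calI,\text{ and }y_{\calS}(T;\calA)>0\text{ for some frame }\calS\subseteq\calI&\eta^2\\
 \text{Secure}&T\subseteq\partial\calI,\text{ and }y_{\calS}(T;\calA)=0\text{ for every frame }\calS\subseteq\calI&0
\end{array}
\]
If $T\subseteq\partial\calI$, then $u_T$ equals $|T|$ on $\calK(\calI)$, so the classes are disjoint.
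In the secure case, no block meeting $T$ is vacated, and every outcome contains $T$.
Whether a pair is flat depends only on $\calI$.

Say that $\calA$ has \emph{Slack} if it has fewer than $kq$ nonempty ballots, and put
\[
 \rho=\kappa^k\,4^{-(m+1)}\,2^{-\binom mk}.
\]

\begin{lemma}\label{lem:risk}
Let $\calI$ be a state at $\calA$, and let $X=u_T(W)$ for $W\sim\calL(\calI,\calA)$.
Then:
\begin{enumerate}
\item[(i)] $\sigma(X)\ge\rho\,\psi(\calI,\calA)$, provided that $\calI$ is not flat or $\calA$ has slack;
\item[(ii)] $|T|-\E[X]\ge\rho\,\psi(\calI,\calA)$ in all cases.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)} The secure case is trivial.
In the noisy case, each committee in $\calK(\calI)$ has probability at least $2^{-(m+1)}$, so $\sigma(X)\ge4^{-(m+1)}$.
In the exposed case, branch (c) gives utility $|T|$ with probability at least $1/2$, and branch (b) gives $|T|-1$ with probability at least $\eta^2\kappa^k/F$.
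Since $F\le2^{\binom mk}$, the bound follows.

Suppose that $\calI$ is flat and $\calA$ has slack, and let $v$ be the value of $u_T$ on $\calK(\calI)$.
Some maximal admissible set $Q$ omits a candidate $t\in T$, so $v<|T|$.
Moreover, $|Q|=k$, since otherwise $Q$ and $Q+t$ would be members of $\calK(\calI)$ with different utilities.
Thus, $\calS^*$ exists.
By slack, every size-$k$ set has positive deficit at $\calA$.
The set of all blocks of $\calS^*$ is therefore deficient, so a critical set and the block $Z_0$ exist.

Let $(I,c)$ be the pair used to vacate $Z_0$; note that $u_T(I)=v$.
If $c\in T$, then $I-c$ gives utility $v-1$ with probability at least $\eta\kappa^k/2$.
If $c\notin T$, then $T\setminus I\ne\varnothing$ shows that a refill gives utility $v+1$ with probability at least $\eta\kappa^k/(2m)$.
Since branch (c) gives utility $v$, we obtain $\sigma(X)\ge\eta\kappa^k/(4m)\ge\rho\eta$.

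\emph{(ii)} Outside the flat case, this follows from (i) and $\sigma(X)\le|T|-\E[X]$.
In the flat case, $v<|T|$, so branch (c) alone gives $|T|-\E[X]\ge1/2$.
\end{proof}

We next bound the gain from a lie by the same risk levels.
Let $\bar u(\calI,\calA)$ be the expected value of $u_T$ under $\calL(\calI,\calA)$.

\begin{lemma}\label{lem:gain}
Let $A_i=T$ and $\calA'=\calA[i\leftarrow R]$, and let $\calI,\calI'$ be linked states.
Write $\psi=\psi(\calI,\calA)$ and $\psi'=\psi(\calI',\calA')$.
Then,
\[
 \bar u(\calI',\calA')-\bar u(\calI,\calA)\le
 \begin{cases}
 2k\eta\,\psi,&\calI=\calI',\\
 (2k/\eta)\min\{\psi,\psi'\},&\calI\ne\calI'.
 \end{cases}
\]
\end{lemma}
\begin{proof}
First suppose that $\calI=\calI'$.
If this state has no member of size $k$, the two lotteries are equal, so assume that it has one.
In the noisy case, both lotteries use the same uniform distribution with probability at least $1-2\eta$, and the gain is at most $2k\eta$.

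Otherwise, $u_T$ has a constant value $v$ on $\calK(\calI)$, which includes all size-$k$ members of $\calI$.
If $I$ and $I-c+z$ are two such members, then $c\in T$ exactly when $z\in T$.
Hence, Lemma~\ref{lem:weights} applies to every frame contained in $\calI$.
Let $\chi(\calA)$ indicate that $\calS^*$ has a critical set at $\calA$.
Vacating a block costs one unit of utility if the block is contained in $T$, and nothing otherwise.
A refill adds $|T\setminus I|/(m-k)=(|T|-v)/(m-k)\in[0,1]$ in expectation.
Thus,
\[
 \bar u(\calI,\calA)=v
 -\eta\left(y_{\calS^*}(T;\calA)-\frac{\kappa^k}{2}\cdot\frac{|T|-v}{m-k}\,\chi(\calA)\right)
 -\frac{\eta^2}{F}\sum_{\text{frames }\calS\subseteq\calI}y_{\calS}(T\cap\partial\calI;\calA).
\]
The same formula holds at $\calA'$, with the same $v$, $\calS^*$, and $F$.
The expression in parentheses does not decrease under the lie: use Lemma~\ref{lem:weights}(ii) if $\chi$ increases, and Lemma~\ref{lem:weights}(i) otherwise.
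In the flat case, the last term changes by at most $\eta^2=\eta\psi$.
If $T\subseteq\partial\calI$, the last sum does not decrease, by Lemma~\ref{lem:weights}(i), and there is no gain.

Now suppose that $\calI\ne\calI'$.
If $T\not\subseteq\partial\calI$, then $T\not\subseteq\partial\calI'$ by Lemma~\ref{lem:closure}.
Both risk levels are then at least $\eta$, and the gain is at most $k$.
If $(\calI,\calA)$ is secure, truth gives the maximum utility $|T|$, and there is no gain.

Finally, suppose that $(\calI,\calA)$ is exposed.
Branches (a) and (b) omit at most one member of $T$, so $\bar u(\calI,\calA)\ge|T|-2\eta$ and the gain is at most $2\eta$.
It suffices to show that $\psi'\ge\eta^2$.
This is clear unless $T\subseteq\partial\calI'$, in which case Lemma~\ref{lem:closure} gives $\calI\subseteq\calI'$.
Choose a frame $\calS\subseteq\calI$ with $y_{\calS}(T;\calA)>0$.
Each member of $T$ is a singleton block of $\calS$, so Lemma~\ref{lem:weights}(i) gives $y_{\calS}(T;\calA')>0$.
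Since $\calS\subseteq\calI'$, the pair $(\calI',\calA')$ is exposed as well.
\end{proof}

Linked states differ with probability $O(1/n)$.
We need a relative version of this bound, because the states with positive risk level may themselves be very unlikely.
The minimum in Lemma~\ref{lem:gain} provides it, by letting us charge each change of state to either profile.
Let $\Psi(\calA)$ be the expectation of $\psi(\calI,\calA)$ over the state at $\calA$, and put
\[
 L=\sum_{j=1}^k\binom mj,\qquad \Gamma=2k+4k^2(k+1)L.
\]

\begin{proposition}\label{prop:gain}
If $A_i=T$ and $\calA'=\calA[i\leftarrow R]$, then
\[
 \E_{W\sim\calL(\calA')}[u_T(W)]-\E_{W\sim\calL(\calA)}[u_T(W)]
 \le\Gamma\eta\bigl(\Psi(\calA)+\Psi(\calA')\bigr).
\]
\end{proposition}
\begin{proof}
The left-hand side depends only on the two lotteries, so we may compute it using linked states.
Condition on all replacement ballots.
For each of the $L$ sets $B$ with a threshold, let
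\[
 \beta_B=\one[d_{\tA}(B)>\theta_B],\qquad \beta'_B=\one[d_{\tA'}(B)>\theta_B].
\]
The bits $\beta$ determine $\calI$ and $\psi$, the bits $\beta'$ determine $\calI'$ and $\psi'$, and the pairs $(\beta_B,\beta'_B)$ are independent for different $B$.
Let $D_B$ be the event $\beta_B\ne\beta'_B$.
By~\eqref{eq:lie}, $\Pr[D_B]\le1/w$.

Fix $B$ and suppose that $d_{\tA}(B)\le d_{\tA'}(B)$; the other case is symmetric.
Then $\beta_B\le\beta'_B$, so $D_B$ is the event that $\beta_B=0$ and $\beta'_B=1$.
Also, $\Pr[\beta_B=0]+\Pr[\beta'_B=1]\ge1$.
If $\Pr[\beta_B=0]\ge1/2$, independence of the other bits from $\theta_B$ gives
\[
 \E[\psi\,\one_{D_B}]=\Pr[D_B]\,\E[\psi\mid\beta_B=0]\le\frac2w\E[\psi].
\]
Otherwise, $\Pr[\beta'_B=1]\ge1/2$, and in the same way $\E[\psi'\one_{D_B}]\le(2/w)\E[\psi']$.
The states differ only if some $D_B$ occurs.
Summing over $B$ and removing the conditioning yields
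\[
 \E\bigl[\min\{\psi,\psi'\}\,\one_{\calI\ne\calI'}\bigr]\le\frac{2L}{w}\bigl(\Psi(\calA)+\Psi(\calA')\bigr).
\]
Since $1/w\le k(k+1)/n=k(k+1)\eta^2$, the result follows from Lemma~\ref{lem:gain}.
\end{proof}

Put $\Lambda=4\Gamma(1+4^m)/\rho$.
This constant depends only on $m$ and $k$, and $\Lambda=2^{O(m^k)}$.

\begin{theorem}\label{thm:main}
Let $1\le k<m$, $n\ge\Lambda^2$, and $\lambda=1+\Lambda/\sqrt n$.
The mechanism $\calM^*$ is anonymous, selects at most $k$ candidates, satisfies Ex-Post JR, and has the following properties:
\begin{enumerate}
\item[(i)] $\rd_\lambda(\calM^*)\ge n-1$;
\item[(ii)] $\rd_\lambda(\calM^*)=n$ if $k$ does not divide $n$;
\item[(iii)] for every profile $\calA$, voter $i$, and report $R$,
\[
 \E_{\mu\sim\calM^*}\bigl|A_i\setminus\mu(\calA)\bigr|
 \le\lambda\,\E_{\mu\sim\calM^*}\bigl|A_i\setminus\mu(\calA[i\leftarrow R])\bigr|.
\]
\end{enumerate}
\end{theorem}
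\begin{proof}
Anonymity, the size bound, and JR were established in Section~\ref{sec:mechanism}.
Fix a voter $i$ with true ballot $T$ and a report $R$.
We may assume that $T\ne\varnothing$ and $R\ne T$.
Put $\delta=\Lambda\eta/4\le1/4$.
For all $a,b\ge0$,
\begin{equation}\label{eq:ratio}
 a-b\le\delta(a+b)\quad\Longrightarrow\quad a\le\frac{1+\delta}{1-\delta}\,b\le(1+4\delta)b=\lambda b.
\end{equation}
Taking $a=\E[\Delta^+]$ and $b=\E[\Delta^-]$, we see that $R$ is not a $\lambda$-manipulation if $\E[\Delta]\le\delta\E|\Delta|$.

For any profile $\calB$, let $\sigma(\calB)$ be the spread of $u_T$ under $\calL(\calB)$.
For a profile $\calA$ with $A_i=T$, write $\calA'=\calA[i\leftarrow R]$, and let $G(\calA)$ and $D(\calA)$ be the expectations of $\Delta$ and $|\Delta|$ over the seed alone.
The ballot multisets of $\calA$ and $\calA'$ differ, so their committees are independent.
By Proposition~\ref{prop:gain} and~\eqref{eq:spread},
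\begin{equation}\label{eq:GD}
 G(\calA)\le\Gamma\eta\bigl(\Psi(\calA)+\Psi(\calA')\bigr),\qquad
 \sigma(\calA)+\sigma(\calA')\le D(\calA).
\end{equation}
Averaging Lemma~\ref{lem:risk}(i) over the state gives
\begin{equation}\label{eq:slack}
 \rho\Psi(\calB)\le\sigma(\calB)\qquad\text{whenever $\calB$ has slack.}
\end{equation}

\emph{(i)} Let $j\ne i$ be the only unknown voter.
For a profile $\calB$, put $\calB^0=\calB[j\leftarrow\varnothing]$, and let $\pi(\calB)$ be the probability that the state at $\calB$ is flat.
If $B_j\ne\varnothing$, the replacement ballot of voter $j$ at $\calB^0$ equals $B_j$ with probability $2^{-m}$.
Conditional on this event, the state has the same distribution as at $\calB$.
Thus, $\pi(\calB)\le2^m\pi(\calB^0)$, which is also true if $B_j=\varnothing$.
The profile $\calB^0$ has slack, so~\eqref{eq:slack} gives $\rho\eta\,\pi(\calB^0)\le\sigma(\calB^0)$.
Applying Lemma~\ref{lem:risk}(i) to the states at $\calB$ that are not flat, we obtain
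\[
 \rho\Psi(\calB)\le\sigma(\calB)+\rho\eta\,\pi(\calB)\le\sigma(\calB)+2^m\sigma(\calB^0).
\]
Use this bound for $\calB=\calA$ and $\calB=\calA'$.
Since $(\calA')^0=(\calA^0)'$, the inequalities~\eqref{eq:GD} give
\[
 G(\calA)\le\frac{\Gamma\eta}{\rho}\bigl(D(\calA)+2^mD(\calA^0)\bigr).
\]
Now average over the unknown ballot $A_j$.
It is empty with probability $2^{-m}$, so $D(\calA^0)\le2^m\E|\Delta|$.
Consequently,
\[
 \E[\Delta]\le\frac{\Gamma\eta}{\rho}(1+4^m)\E|\Delta|=\delta\E|\Delta|.
\]

\emph{(ii)} If $k$ does not divide $n$, every profile has slack.
By~\eqref{eq:GD} and~\eqref{eq:slack}, $G(\calA)\le(\Gamma\eta/\rho)D(\calA)\le\delta D(\calA)$ for every $\calA$ with $A_i=T$.
Hence, there is no $\lambda$-manipulation with $n-1$ known ballots either.

\emph{(iii)} Let $a=\E|T\setminus\mu(\calA)|$ and $b=\E|T\setminus\mu(\calA')|$.
Lemma~\ref{lem:risk}(ii) gives $\rho\Psi(\calA)\le a$ and $\rho\Psi(\calA')\le b$.
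Thus, $a-b=G(\calA)\le\delta(a+b)$ by~\eqref{eq:GD}, and~\eqref{eq:ratio} gives $a\le\lambda b$.
\end{proof}

\begin{remark*}
The proof of (i) uses the uniform belief only through the probability that voter $j$ abstains.
Suppose instead that the manipulator believes that $j$ submits an empty ballot with probability at least $p>0$, whatever the other ballots are.
The same proof then applies to the same mechanism, with $1+4^m$ replaced by $1+2^m/p$ in $\Lambda$.
\end{remark*}

\section{Future Work}

We have not settled the case of a fully informed voter when $k$ divides $n$.
If nobody abstains, there may be no seat to vacate, and the argument for flat states in Lemma~\ref{lem:risk}(i) fails.
It is open whether $\lambda$-RAT-Degree $n$ with $\lambda=1+o(1)$ is attainable in this case.

For fixed $k\ge16$ and $m\ge k+4$, our bounds on $\lambda-1$ leave a gap between $n^{-1}$ and $n^{-1/2}$.
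Theorem~\ref{thm:negative} does not cover smaller committees.
The constant $\Lambda$ is far too large for practical elections, and it would be valuable to obtain polynomial dependence on $m$ and $k$ with a polynomial-time mechanism.

Our construction also relies on a hidden seed and on vacant seats.
We do not know whether either can be avoided, or whether vanishing loss aversion suffices for representation axioms stronger than JR.

\end{document}
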